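\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Po}{\mathbb P}
\newcommand{\Qo}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hy}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\En}{\mathcal E}
\newcommand{\Ga}{\mathsf N}
\newcommand{\un}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{A square-root law for manipulated reports\\
under non-interactive local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under local differential privacy, the analyst cannot check how a report was produced. We study what is lost when an adversary reads the reports of $N$ users and replaces $m$ of them, for i.i.d.\ data and a privacy level $\alpha\le1$. We first show that every non-interactive mechanism can be protected. If it is designed for $n$ users, then $N\ge Cn$ users who share a public seed and send one bit each allow the analyst to generate its transcript, under any attack with $m\le N/4$, up to a Kullback--Leibler divergence of order $n/N+n(m/N)^2\log(eN/m)$. A fraction of order $(n\log n)^{-1/2}$ of false reports is therefore tolerated, and no general method tolerates a larger order than $n^{-1/2}$. We then consider non-interactive mechanisms without a seed and any two composite hypotheses. Resisting $m$ false reports turns out to be equivalent to reaching the error probability $\exp(-m^2/N)$ with honest users, up to constants and the square root of a logarithm. We remove the logarithm in two goodness-of-fit settings. With a seed, any simple null hypothesis that requires $n_0$ honest users requires a number of order $n_0+m\sqrt{n_0}$ under attack. Without a seed, we find the minimax separation rates around the uniform distribution, for multinomials and over Besov balls, when these rates are small. The rate of Lam-Weil, Laurent and Loubes is preserved exactly when $m=O(\sqrt N)$, and two further regimes follow.
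\end{abstract}

\noindent\textbf{Keywords:} local differential privacy; manipulation attacks; non-interactive privacy; goodness-of-fit testing; minimax separation rates.

\section{Introduction}

Local differential privacy protects the users of a system from the analyst: each user randomizes her observation before sending it. The analyst is then exposed to the users. An honest report is mostly noise, so a false one is hard to recognize, and the corrections that remove the noise also amplify the falsehood.

When all users are honest, the cost of local privacy in goodness-of-fit testing is well understood. Lam-Weil, Laurent and Loubes \cite{LLL} obtain the separation rate $(N\alpha^2)^{-2s/(4s+3)}$ for non-interactive mechanisms over Besov balls of smoothness $s$, together with its analogue for multinomials. Related results for multinomials appear in \cite{ACT,ACFST,BB}, and faster rates are possible with shared randomness or with interaction \cite{ACFST,BB,BRS}. The test statistic of \cite{LLL} is an affine function of each report, and the reports are unbounded. A single dishonest user can therefore decide the outcome. We ask how many such users a better procedure can tolerate, in this problem and in general.

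The study of manipulation in the local model was developed by Cheu, Smith and Ullman \cite{CSU}. They give attacks against all non-interactive protocols for several tasks, including frequency estimation and uniformity testing, and they design nearly optimal protocols for these tasks using public randomness. Acharya, Sun and Zhang \cite{ASZ} consider an adversary who sees the honest reports, as we do. They relate its power to the Wasserstein distance for the Hamming metric, and they study learning and identity testing with public randomness. Robust estimation of discrete distributions is further treated in \cite{CS,SIH}. Contamination of the data before privatization is a different problem, considered in \cite{LBY}. Without privacy, the sample size of robust Gaussian mean testing is found, up to logarithms, in \cite{CHLLN}.

The protocols in these works are built for one task at a time. The standard generic defense is a majority vote. If a test needs $n_0$ honest users, one repeats it on a number of groups proportional to $m$. This takes about $mn_0$ users and tolerates a fraction of order $1/n_0$ of false reports. We show that under local privacy the generic tolerance is close to $1/\sqrt{n_0}$. Throughout, the data are i.i.d.\ and $\alpha\le1$. Our contributions are the following.
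\begin{itemize}
\item We transform any non-interactive mechanism for $n$ users into a one-bit mechanism with a public seed. The analyst can then generate the original transcript approximately, even if a fraction of order $(n\log n)^{-1/2}$ of the bits is false. The transformation does not depend on the statistical task.
\item For non-interactive mechanisms without a seed, and for any two composite hypotheses, we express the number of users needed under attack through the numbers of honest users needed at high confidence levels. The formula is exact up to the square root of a logarithm.
\item For non-interactive mechanisms with a seed, a simple null hypothesis and any alternative, we prove that the number of users needed is of order $n_0+m\sqrt{n_0}$, with absolute constants. Sequential interaction does not increase the order of the tolerated fraction.
\item In the setting of \cite{LLL}, with a uniform null hypothesis, we determine the minimax separation rates under attack up to constants, when these rates are small.
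\end{itemize}
To the best of our knowledge, these results are new. The lower bounds concern an adversary who chooses the reports to replace after seeing them.

Our starting point is the kernel that \cite{LLL} associate with a mechanism. They use its spectrum to build alternatives that the mechanism cannot detect. We use the same kernel to build a new mechanism, whose reports are nearly Gaussian and which spreads every piece of information evenly over the users. The main technical result, Proposition~\ref{prop:key}, states that replacing the sum of these reports by a manipulated sum changes its law, after smoothing, by a divergence of order $1+(m^2/N)\log(eN/m)$, in any dimension. The usual bounds on the Euclidean error of the sum grow with the dimension and do not give this.

Several ingredients are borrowed. The channel is a Gaussian version of the one in \cite{DJW}, and one-bit forms of it with public random directions are used for robust mean estimation in \cite{CSU}. Privatizing a feature map is the idea behind factorization mechanisms \cite{ENU}, and a generic reduction to one-bit reports, with no robustness claim, is given in \cite{BS}. Attacks based on concentration of measure appear in \cite{MDM}. Under central privacy, high confidence is known to imply robustness through group privacy \cite{GH}; that argument tolerates a number of corruptions proportional to the logarithm of the inverse error probability. Further credits accompany the statements and proofs.

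Section~\ref{sec:setting} describes the model and summarizes the results. Section~\ref{sec:lower} contains the lower bounds. The robust mechanisms are defined in Section~\ref{sec:upper}, and Section~\ref{sec:gof} gives the goodness-of-fit tests. Section~\ref{sec:disc} lists what remains open, and the proofs are in the Appendix. The letters $c,C$ denote positive absolute constants, which may change between occurrences; any dependence on parameters is displayed. We write $a\asymp b$ for $ca\le b\le Ca$, and $|\cdot|$ for Euclidean and Hilbert norms.

\section{Setting}\label{sec:setting}

\subsection{Local differential privacy}

Fix $\alpha\in(0,1]$. User $i$ holds $X_i$, where $X_1,\dots,X_N$ are i.i.d.\ with law $P$ on a measurable space $\X$. We write $Pg=\int g\,dP$, also for vector-valued $g$. A Markov kernel $Q$ from $\X$ to a standard Borel space is an \emph{$\alpha$-private channel} if
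\[
Q(A\mid x)\le e^\alpha Q(A\mid x')\qquad\text{for all }A,x,x'.
\]
We write $QP$ for the law of its output. A \emph{mechanism} is a family of $\alpha$-private channels $Q_1,\dots,Q_N$, and the reports $Z_i\sim Q_i(\cdot\mid X_i)$ are drawn independently. This is the non-interactive model of \cite{LLL}.

In a \emph{seeded mechanism}, the channels depend on a public random variable, the seed. It takes values in a standard Borel space and is independent of the data, so $P$ is fixed before it is drawn. In a \emph{sequential mechanism}, $Q_i$ may also depend on the reports received earlier. The \emph{transcript} consists of the seed and the reports.

Fix a reference law $P_0$, which is the null hypothesis whenever this hypothesis is simple, and let $\mu_i=Q_iP_0$. Then $Q_i(\cdot\mid x)$ has a jointly measurable density $q_i(\cdot\mid x)$ with respect to $\mu_i$ such that
\begin{equation}\label{eq:dens}
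e^{-\alpha}\le q_i(z\mid x)\le e^\alpha,\qquad\text{hence}\qquad |q_i(z\mid x)-1|\le(e-1)\alpha .
\end{equation}
Let $\kappa=\tanh(\alpha/2)$, which satisfies $\kappa\ge0.46\,\alpha$. A report in $\{-1,1\}$ is $\alpha$-private as soon as its conditional mean lies in $[-\kappa,\kappa]$.

\subsection{Manipulated reports}

Let $m\ge1$ be an integer. An \emph{$m$-attack} is a possibly randomized rule that observes the seed, the data and the reports, and replaces at most $m$ reports by arbitrary elements of the report spaces. It may depend on $P$ and on the procedure of the analyst. It does not observe the random numbers that the analyst draws after collecting the reports. Against a sequential mechanism, the attack decides on each report when it is sent.

Let $\Hy_0,\Hy_1$ be nonempty sets of laws on $\X$. A test is a measurable function of the received transcript with values in $[0,1]$, giving the probability of rejecting $\Hy_0$. It \emph{resists $m$ manipulations} if its error probability is at most $1/3$ for every $P\in\Hy_0\cup\Hy_1$ and every $m$-attack.

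\subsection{Sample sizes and separation rates}

We consider the following smallest numbers of users, all possibly infinite.
\begin{itemize}
\item $N^*(m)$: some mechanism without a seed and some test resist $m$ manipulations.
\item $N^*_{\rm seed}(m)$: the same with a seeded mechanism.
\item $n(k)$, for real $k\ge1$: some mechanism without a seed and some test have both error probabilities at most $e^{-k}$ when all users are honest.
\item $n_0$: some seeded mechanism and some test have both error probabilities at most $1/3$ when all users are honest.
\end{itemize}

We also consider the two goodness-of-fit problems of \cite{LLL}, for mechanisms without a seed. In the discrete case, $\X$ has $d\ge2$ elements, and we test $p=p^0$ against $|p-p^0|\ge\rho$. In the continuous case, $\X=[0,1]$ and $f_0\in\mathbb L_2([0,1])$ is a density. We test $f=f_0$ against the densities $f\in\mathbb L_2([0,1])$ such that $\|f-f_0\|_2\ge\rho$ and
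\[
\sum_{l=0}^{2^j-1}\beta_{j,l}^2(f-f_0)\le R^22^{-2js}\qquad\text{for all }j\ge0,
\]
where the $\beta_{j,l}$ are the Haar wavelet coefficients and $s,R>0$. The minimax separation rates $\rho^*_{N,m}(p^0)$ and $\rho^*_{N,m}(f_0,s,R)$ are the infima of the radii $\rho$ for which $N^*(m)\le N$. An empty alternative counts as testable. We set
\[
K=1+m^2/N .
\]

\subsection{Overview of the results}

\paragraph{Arbitrary mechanisms.}
By Theorem~\ref{th:compiler}, the transcript of any non-interactive mechanism for $n$ users can be generated from a seeded mechanism for $N\ge Cn$ users. Under any $m$-attack with $m\le N/4$, the Kullback--Leibler divergence to the honest transcript is at most
\[
C\Big(\frac nN+n\,\frac{m^2}{N^2}\log\frac{eN}m\Big).
\]

\paragraph{Arbitrary hypotheses.}
Define
\[
M(m)=\inf_{k\ge1}\Big\{n(k)+m\sqrt{n(k)/k}\Big\}.
\]
Theorems~\ref{th:lowgen} and~\ref{th:upgen} give, for all $\Hy_0$ and $\Hy_1$,
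\begin{equation}\label{eq:equiv}
\tfrac14\,M(m)\le N^*(m)\le C\,M(m)\sqrt{\log\big(e+M(m)/m\big)} .
\end{equation}

\paragraph{Simple null hypotheses.}
If $\Hy_0=\{P_0\}$, Theorems~\ref{th:lowseed} and~\ref{th:upseed} give, for every $\Hy_1$,
\begin{equation}\label{eq:law}
N^*_{\rm seed}(m)\asymp n_0+m\sqrt{n_0}.
\end{equation}

\paragraph{Discrete and continuous cases.}
Let $p^0$ and $f_0$ be uniform. By Theorems~\ref{th:lowrate} and~\ref{th:uprate},
\begin{equation}\label{eq:disc}
\rho^*_{N,m}(p^0)^2\asymp\frac1{\alpha^2}\Big(\frac{\sqrt d}{N}+\frac{m\sqrt d}{N^{3/2}}+\frac{m^2}{N^2}\Big)
\end{equation}
as long as the right-hand side is at most $c/(d\log d)$. If $N\alpha^2\ge K$, then $\rho^*_{N,m}(f_0,s,R)$ is, up to constants depending on $s$ and $R$, equal to
\begin{equation}\label{eq:psi}
\psi=\Big(\frac{N\alpha^2}{\sqrt K}\Big)^{-2s/(4s+3)}\vee\Big(\frac{N\alpha^2}{K}\Big)^{-s/(2s+1)} .
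\end{equation}

\paragraph{Comments.}
\begin{enumerate}
\item The upper bounds in \eqref{eq:equiv} and \eqref{eq:law} fail without privacy. To distinguish the point mass at $0$ from a Bernoulli law with parameter $p$, about $k/p$ raw observations give the error $e^{-k}$. Yet a fraction of order $p$ of false observations makes the problem impossible, whereas the formulas would allow a fraction close to $\sqrt p$.
\item For uniformity testing at $\ell_1$-distance $\rho$, one has $n_0\asymp d/(\alpha\rho)^2$ \cite{ACFST}. Then \eqref{eq:law} recovers the tolerated fraction $\alpha\rho/\sqrt d$ of \cite{CSU,ASZ}. The first two terms of \eqref{eq:disc} have the same form as in the Gaussian problem of \cite{CHLLN} with an adaptive adversary.
\item The rate \eqref{eq:psi} has three regimes. For $m\le\sqrt N$ it is the rate of \cite{LLL}. It then becomes $(N^{3/2}\alpha^2/m)^{-2s/(4s+3)}$, until $m^2$ reaches $N(N\alpha^2)^{1/(2s+2)}$. At that point it equals the private estimation rate $(N\alpha^2)^{-s/(2s+2)}$ of \cite{DJW}. For larger $m$ it is $(m/(N\alpha))^{2s/(2s+1)}$.
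\end{enumerate}

\section{Lower bounds}\label{sec:lower}

As in \cite{ASZ}, a coupling that is close in the Hamming metric defines an attack. Marton's inequality supplies such couplings.

\begin{lemma}\label{lem:attack}
Let $\Po=\bigotimes_{i\le N}Q_iP$ be the law of the honest reports of a mechanism without a seed, and let $\Qo$ be any law on the same space. There is an $m$-attack whose output has a law within total variation distance $m^{-1}\sqrt{N\KL(\Qo,\Po)/2}$ of $\Qo$.
\end{lemma}

The adversary can thus push the reports into any event whose probability is not exponentially small in $m^2/N$. Applying this to the event that the test fails gives the following result.

\begin{theorem}\label{th:lowgen}
Let $\Hy_0,\Hy_1$ be arbitrary. If $N^*(m)\le N$, then $n(k)\le N$ for $k=1\vee\frac{2m^2}{9N}$. Consequently $N^*(m)\ge M(m)/4$.
\end{theorem}

For a simple null hypothesis, the tolerated fraction is limited by $n_0$ alone, however many users are available.

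\begin{theorem}\label{th:lowseed}
Let $\Hy_0=\{P_0\}$. If a test based on a sequential mechanism for $N$ users resists $m$ manipulations, then $N\ge c\,m\sqrt{n_0}$. In particular, $N^*_{\rm seed}(m)\ge c\,(n_0+m\sqrt{n_0})$.
\end{theorem}

\paragraph{Sketch of proof.}
Under an alternative, the adversary can make each report look as if it came from $P_0$. If this attack is too expensive, then a typical channel of the mechanism separates $P$ from $P_0$ by about $m/N$ in total variation. Such channels yield an honest test with $C(N/m)^2$ users.

\medskip
Finally, we combine Lemma~\ref{lem:attack} with a prior adapted to the mechanism, as introduced in \cite{ACT,LLL}.

\begin{theorem}\label{th:lowrate}
Let $p^0$ and $f_0$ be uniform. Then
\[
\rho^*_{N,m}(p^0)^2\ge c\,\Big(\frac{\sqrt{dK}+K}{N\alpha^2}\wedge\frac1{d\log d}\Big).
\]
If $N\alpha^2\ge K$, then $\rho^*_{N,m}(f_0,s,R)\ge c(s,R)\,\psi$.
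\end{theorem}

\section{Definition of robust privacy mechanisms}\label{sec:upper}

\subsection{Privacy mechanism}\label{sec:channel}

Let $D\le\infty$, and let $\Ga$ be the standard Gaussian measure on $\R^D$. Consider a measurable map $\Phi$ from $\X$ to $\R^D$ (to $\ell_2$ if $D=\infty$) and a number $\En>0$ such that
\[
\sup_x|\Phi(x)|^2\le\alpha^2\En .
\]
Our goal is to produce one observation from the Gaussian law $\mathcal N(P\Phi,I)$. Put $v=\Phi/(\alpha\sqrt\En)$. Let $\Gamma_1,\dots,\Gamma_N$ be independent with law $\Ga$. User $i$ draws a sign $y_i$ with
\begin{equation}\label{eq:channel}
\E[y_i\mid\Gamma_i,X_i]=\kappa\,|v(X_i)|\,\sign\langle\Gamma_i,v(X_i)\rangle,
\qquad\text{and we set}\qquad V_i=y_i\Gamma_i .
\end{equation}
For $D=\infty$, the scalar product is the almost sure limit of its partial sums.

The mechanism has two versions. In the seeded version, the $\Gamma_i$ are public and the report is $y_i$. In the version without a seed, user $i$ draws $\Gamma_i$ herself and reports $V_i$. Given $X_i=x$, the vector $V_i$ has the density $1+\kappa|v(x)|\sign\langle\cdot,v(x)\rangle$ with respect to $\Ga$. Both versions are therefore $\alpha$-private, and $\E V_i=\kappa\sqrt{2/\pi}\,Pv$. With
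\[
t=\frac\alpha\kappa\sqrt{\frac{\pi\En}{2N}},
\qquad\text{we get}\qquad t\sqrt N\,\E V_i=P\Phi\quad\text{and}\quad t^2\le8\En/N .
\]

Let $\W_m$ be the set of unit vectors of $\R^N$ of one of the two following forms:
\[
\frac{\un-2\cdot\un_B}{\sqrt N}\ \text{ with }|B|\le m,
\qquad\qquad
\frac{\un-\un_B}{\sqrt{N-2m}}\ \text{ with }|B|=2m .
\]
The first describes flipped signs, and the second deleted reports. For $w\in\W_m$, let
\begin{equation}\label{eq:Yw}
Y_w=t\sum_{i=1}^Nw_iV_i+\sqrt{1-t^2}\,\xi ,
\end{equation}
where $\xi\sim\Ga$ is drawn by the analyst.

\begin{proposition}\label{prop:key}
Let $N\ge2560\,\En$ and $1\le m\le N/4$. Let $W$ be any random element of $\W_m$ such that $\xi$ is independent of $(W,V_1,\dots,V_N)$. Then, for every $P$ and every $D\le\infty$,
\[
\KL\big(\mathrm{Law}(Y_W),\,\mathcal N(P\Phi,I)\big)\le C\,\frac\En N\Big(1+\frac{m^2}N\log\frac{eN}m\Big).
\]
\end{proposition}

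\paragraph{Sketch of proof.}
For a fixed $w$, the manipulated sum is a multiple of the honest sum plus a nearly independent Gaussian vector, whose weight in the variance is of order $m/N$. By choosing $w$, the adversary gives this second vector a relative entropy of order at most $\log|\W_m|\le2m\log(eN/m)$. Adding Gaussian noise contracts this entropy by the weight $m/N$. The Gaussian approximation comes from a central limit estimate in $\chi^2$-divergence that does not depend on $D$.

\subsection{Protection of an arbitrary mechanism}

\begin{theorem}\label{th:compiler}
Consider any non-interactive $\alpha$-private mechanism for $n$ users, with or without a seed, and let $\Po_P$ be the law of its honest transcript. For every $N\ge Cn$, there exist a seeded non-interactive $\alpha$-private mechanism for $N$ users, with one-bit reports, and a randomized decoder with the following property. For every $P$, every $1\le m\le N/4$ and every $m$-attack, the law $\widetilde\Po_P$ of the output of the decoder satisfies
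\[
\KL(\widetilde\Po_P,\Po_P)\le \mathcal D:=C\Big(\frac nN+n\,\frac{m^2}{N^2}\log\frac{eN}m\Big).
\]
\end{theorem}

Neither the mechanism nor the decoder depends on $m$. They use the original channels only through sampling and through the evaluation of $O(n)$ likelihood ratios per user. Any estimator, test or confidence set designed for the original mechanism can be applied to the decoded transcript. Pinsker's inequality and fact (F4) of the Appendix give the following guarantee.

\begin{corollary}
If a procedure fails with probability at most $\delta\in(0,1)$ on the honest transcript, then on the decoded transcript it fails with probability at most
\[
\Big(\delta+\sqrt{\mathcal D/2}\Big)\wedge\frac{\mathcal D+\log2}{\log(1/\delta)} .
\]
\end{corollary}

\paragraph{Sketch of proof of Theorem~\ref{th:compiler}.}
The seed lists a bounded number of candidate reports for each original user. The coordinates of $\Phi$ are random multiples of the centered likelihood ratios of these candidates. From one observation of $\mathcal N(P\Phi,I)$, a knockout tournament selects candidates that have exactly the law of the honest reports. Proposition~\ref{prop:key} then allows us to replace this observation by $Y_W$.

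\subsection{Upper bound for arbitrary hypotheses without a seed}\label{sec:noseed}

Without a seed, the users cannot agree on candidates, and a dishonest user chooses the whole vector $V_i$. Suppose that $Q_1,\dots,Q_n$ allow testing with errors at most $e^{-k}$. We take
\begin{equation}\label{eq:Phi}
\Phi(x)=2\big(q_j(\cdot\mid x)-1\big)_{j\le n}\in\bigoplus_{j\le n}\mathbb L_2^0(\mu_j),\qquad \En=16n,
\end{equation}
where $\mathbb L_2^0$ denotes the centered functions. We identify this space with $\R^D$ or $\ell_2$ through orthonormal bases. Up to centering and scaling, $\langle\Phi(x),\Phi(x')\rangle$ is the kernel used in the lower bound of \cite{LLL}.

\begin{lemma}\label{lem:gauss}
There is a measurable function $\Delta:\R^D\to\{0,1\}$ which, applied to $Y\sim\mathcal N(P\Phi,I)$, tests $\Hy_0$ against $\Hy_1$ with both error probabilities at most $4e^{-k}$.
\end{lemma}

Let $V'=(V_1',\dots,V_N')$ be the received reports. For $|B|=2m$, let
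\[
\pi_B(V')=\E_\xi\,\Delta\Big(\frac t{\sqrt{N-2m}}\sum_{i\notin B}V_i'+\sqrt{1-t^2}\,\xi\Big).
\]
We reject $\Hy_0$ when
\begin{equation}\label{eq:minmax}
\min_{|A|=m}\ \max_{B\supset A,\ |B|=2m}\pi_B(V')\ge\frac12 .
\end{equation}
This reduces substitutions to deletions, as does the notion of resilience in \cite{SCV}.

\begin{theorem}\label{th:upgen}
Let $\Hy_0,\Hy_1$ be arbitrary, let $k\ge1$, and put $r=n(k)/k$. Then
\[
N^*(m)\le C\Big(n(k)+m\sqrt{r\log(e+r)}\Big).
\]
In particular, the upper bound in \eqref{eq:equiv} holds.
\end{theorem}

\section{Goodness-of-fit tests without logarithmic loss}\label{sec:gof}

\subsection{Simple null hypotheses with a seed}

For a simple null hypothesis, it is enough to detect one nonzero linear functional of $P-P_0$. The next lemma provides a bounded one. Its proof iterates the truncation argument for Grothendieck's inequality; see \cite[Section~3.5]{Ver}.

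\begin{lemma}\label{lem:query}
Let $v$ be a measurable map from $\X$ to the unit ball of a separable Hilbert space. There is a random function $g:\X\to[-1,1]$ such that, for every $P$,
\[
\Pr\big(|Pg-P_0g|\ge c\,|Pv-P_0v|\big)\ge1/4 .
\]
\end{lemma}

Our test estimates $Pg$ by randomized response, for eight independent copies of $g$.

\begin{theorem}\label{th:upseed}
If $\Hy_0=\{P_0\}$, then $N^*_{\rm seed}(m)\le C(n_0+m\sqrt{n_0})$ for every $\Hy_1$.
\end{theorem}

\subsection{Multinomials and Besov balls without a seed}\label{sec:ratetest}

There is a matrix $A\in\{-1,1\}^{T\times d}$, with $T\asymp d$, such that
\begin{equation}\label{eq:kashin}
\#\{j\le T:\ |(A\theta)_j|\ge|\theta|/2\}\ge T/10\qquad\text{for every }\theta\in\R^d .
\end{equation}
This is a standard property of Kashin type, recalled in the Appendix. Assume that $N\ge2T$, and form $T$ groups of $\ell$ users, where $\ell$ is the largest even integer not exceeding $N/T$. A user of group $j$ who holds $x$ reports a sign with mean $\kappa(A_{j,x}-(Ap^0)_j)/2$. Let $S_j$ be the sum of the signs received from group $j$. We reject when
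\begin{equation}\label{eq:abs}
\sum_{j=1}^T|S_j|>Th_0+2\sqrt N+2m ,
\end{equation}
where $h_0$ is the mean absolute value of a sum of $\ell$ fair signs. The statistic is an analogue of the empirical total variation distance used for high-confidence testing in \cite{DGPP}. For densities, we apply it to a regular histogram.

\begin{theorem}\label{th:uprate}
For every $p^0$ and every $N\ge Cd$,
\[
\rho^*_{N,m}(p^0)^2\le C\,\frac{\sqrt{dK}+K}{N\alpha^2}.
\]
For every density $f_0\in\mathbb L_2([0,1])$, if $N\alpha^2\ge K$, then $\rho^*_{N,m}(f_0,s,R)\le C(s,R)\,\psi$.
\end{theorem}

\section{Discussion}\label{sec:disc}

For non-interactive mechanisms with $\alpha\le1$, protection against manipulation can be separated from the statistical problem. With a seed, one designs a procedure for honest users and applies Theorem~\ref{th:compiler}. Without a seed, \eqref{eq:equiv} reduces any robust testing problem to the study of error exponents with honest users.

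Several questions remain. We do not know whether the logarithm in Theorems~\ref{th:compiler} and~\ref{th:upgen} is ever necessary. The test \eqref{eq:minmax} involves an exhaustive search, and the constants in Theorem~\ref{th:compiler} are large. Our general result without a seed concerns tests and does not cover arbitrary estimation problems. We have no analogue of Theorem~\ref{th:compiler} for mechanisms with an unbounded number of rounds. Finally, the upper bounds also hold against an adversary who does not see the honest reports, but the Gaussian results of \cite{CHLLN} suggest that the middle term of \eqref{eq:disc} can be improved in that case.

\appendix
\section{Proof of the results}

Besides the convexity of $\KL$, the chain rule, data processing, Pinsker's inequality and $\KL\le\log(1+\chi^2)$, we use the following facts. For a random vector $U$, we write $\KL(U)$ for the divergence of its law from the standard Gaussian law of the same dimension.

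\begin{enumerate}
\item[(F1)] If $\Po$ is a product of $N$ laws and $\Qo$ is arbitrary, there is a coupling of $\Po$ and $\Qo$ with expected Hamming distance at most $\sqrt{N\KL(\Qo,\Po)/2}$. See \cite{Mar} and \cite[Chapter~8]{BLM}.
\item[(F2)] If $\xi\sim\Ga$ is independent of $U$ and $0\le a\le1$, then $\KL(aU+\sqrt{1-a^2}\,\xi)\le a^2\KL(U)$. This is the entropy decay that follows from the Gaussian logarithmic Sobolev inequality \cite[Chapter~5]{BGL}.
\item[(F3)] For a fixed vector $h$, $\KL(U+h)\le2\KL(U)+|h|^2$. Indeed, $\KL(U+h)=\KL(U)+\langle h,\E U\rangle+|h|^2/2$, and the choice $h=-\E U$ shows that $|\E U|^2\le2\KL(U)$.
\item[(F4)] For every event $A$, $\Qo(A)\log(1/\Po(A))\le\KL(\Qo,\Po)+\log2$.
\end{enumerate}

\subsection{Lower bound: proof of Lemma~\ref{lem:attack} and Theorem~\ref{th:lowgen}}

Given the honest reports $Z$, the adversary draws $Z'\sim\Qo$ according to the coupling of (F1). It submits $Z'$ if $Z'$ differs from $Z$ in at most $m$ places, and it submits $Z$ otherwise. Markov's inequality gives Lemma~\ref{lem:attack}.

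Now let a test $\phi$ based on $N$ users resist $m$ manipulations, and let $A=\{\phi\ge1/2\}$. Take $P\in\Hy_0$, and suppose that $A$ has probability $\delta>0$ under the honest law $\Po$. The law $\Qo=\Po(\cdot\mid A)$ satisfies $\KL(\Qo,\Po)=\log(1/\delta)$. By Lemma~\ref{lem:attack},
\[
\frac13\ge\frac12\Big(1-\frac1m\sqrt{\frac{N\log(1/\delta)}2}\Big),
\qquad\text{so}\qquad \log\frac1\delta\ge\frac{2m^2}{9N}.
\]
The same argument applies to $A^c$ under $\Hy_1$. The test $\un_A$ thus has honest errors at most $\exp(-2m^2/(9N))$, while $\phi$ has honest errors at most $1/3<e^{-1}$. Hence $n(k)\le N$ for the stated $k$, and $M(m)\le N+3N/\sqrt2\le4N$. \qed

\subsection{Lower bound: proof of Theorem~\ref{th:lowseed}}\label{app:lowseed}

Run the mechanism with honest users under $P_0$, and draw $i$ uniformly in $\{1,\dots,N\}$. Define the random function
\begin{equation}\label{eq:g}
g(x)=q_i(Z_i\mid x)-1,
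\end{equation}
where $q_i$ is the density \eqref{eq:dens} of the channel used at step $i$. Its law does not depend on the alternative, and $P_0g=0$ almost surely.

Fix $P\in\Hy_1$. Consider the adversary who replaces each report, of conditional law $Q_iP$, by a maximally coupled report of conditional law $Q_iP_0$. With an unlimited budget, it produces the null law of the transcript, and its expected number of changes is
\[
\sum_{i=1}^N\E_{P_0}\|Q_iP-Q_iP_0\|_{TV}=\frac N2\,\E|Pg| .
\]
The test accepts this transcript with probability at least $2/3$. If the adversary stops after $m$ changes, the test accepts with probability at most $1/3$. The number of changes therefore exceeds $m$ with probability at least $1/3$, and $\E|Pg|\ge2m/(3N)$.

By \eqref{eq:dens}, $|g|/4\le\kappa$, so a sign with conditional mean $g(X)/4$ is $\alpha$-private. Its bias $b=Pg/4$ vanishes under $P_0$. Under every alternative, $\E|b|\ge\varepsilon:=m/(6N)$.

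We detect this bias with Levin's allocation of samples across scales; see \cite{Gol}. Let $a_j=2^j\varepsilon/4$ for $j\ge0$. Since
\[
\E|b|\le a_0+\sum_{j\ge0}a_j\Pr(|b|>a_j)
\qquad\text{and}\qquad
\frac14\Big(1+\frac12\sum_{j\ge0}2^{-j/2}\Big)<1,
\]
there is a $j$ such that $\Pr(|b|>a_j)\ge2^{-3j/2}/2$. Necessarily $a_j<1$.

For each $j$ with $a_j<1$, the seed provides $\lceil4\cdot2^{3j/2}\rceil$ independent copies of $g$. Each copy is assigned to $\lceil C(j+1)a_j^{-2}\rceil$ users. We reject if some group of some level $j$ has an average larger than $a_j/2$ in absolute value. For $C$ large, Hoeffding's inequality and a union bound show that all averages are within $a_j/2$ of their means with probability at least $0.9$. Under an alternative, some copy of the appropriate level has $|b|>a_j$ with probability at least $1-e^{-2}$. Both errors are thus at most $1/3$, and
\[
n_0\le C\varepsilon^{-2}\sum_{j\ge0}(j+1)2^{-j/2}\le C(N/m)^2 .
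\]
The last claim of the theorem follows because $N^*_{\rm seed}(m)\ge n_0$. \qed

\subsection{Lower bound: proof of Theorem~\ref{th:lowrate}}

Let $\Po_0$ be the honest law under $P_0$, and let $\Qo$ be a mixture of honest laws under alternatives. If a test resists $m$ manipulations, it rejects with probability at least $2/3$ under $\Qo$. Pinsker's inequality and Lemma~\ref{lem:attack} then give
\begin{equation}\label{eq:need}
\KL(\Qo,\Po_0)\ge\frac29\Big(1\vee\frac{m^2}N\Big)\ge\frac K9 .
\end{equation}

\paragraph{Definition of the prior.}
Let $\varphi_1,\dots,\varphi_L$ be centered and orthonormal in $\mathbb L_2(P_0)$, with disjoint supports and $\|\varphi_l\|_\infty\le\sqrt{2L}$. On their span, consider the positive semidefinite form $\mathcal B=\sum_{i\le N}\mathcal B_i$, where
\[
\mathcal B_i(h,h')=\int P_0\big(q_i(z\mid\cdot)h\big)\,P_0\big(q_i(z\mid\cdot)h'\big)\,\mu_i(dz).
\]
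By Bessel's inequality and \eqref{eq:dens}, its trace is at most $3N\alpha^2$. It therefore has $L'=\lceil L/2\rceil$ orthonormal eigenvectors $u_j$ with eigenvalues $\lambda_j\le6N\alpha^2/L$. Suppose that
\begin{equation}\label{eq:r}
r^2\le c_1\Big(\frac{L(\sqrt{LK}+K)}{N\alpha^2}\wedge\frac1{\log(eL)}\Big),
\end{equation}
and let $h=r(L')^{-1/2}\sum_j\sigma_ju_j$, with independent fair signs $\sigma_j$. The $\mathbb L_2(P_0)$-norm of $h$ is $r$, and
\[
\|h\|_\infty\le2r\max_l\Big|\sum_j\sigma_j\langle u_j,\varphi_l\rangle\Big| .
\]
By Hoeffding's inequality, $\|h\|_\infty>1$ has probability at most $\delta_0=2L\exp(-1/(8r^2))$. This tends to $0$ with $c_1$, uniformly in $L$. Our prior is the law of $(1+h)P_0$ given $\|h\|_\infty\le1$.

\paragraph{Information bound.}
For two independent draws $h,h'$ from the prior,
\[
1+\chi^2(\Qo,\Po_0)=\E\prod_i\big(1+\mathcal B_i(h,h')\big)\le\E e^{\mathcal B(h,h')}
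\le(1-\delta_0)^{-2}\prod_{j\le L'}\cosh(r^2\lambda_j/L').
\]
Put $x=6N\alpha^2r^2/L$, so that $x\le6c_1(\sqrt{LK}+K)$. Since $\log\cosh y\le y\wedge(y^2/2)$ for $y\ge0$,
\[
\KL(\Qo,\Po_0)\le-2\log(1-\delta_0)+\Big(x\wedge\frac{x^2}L\Big).
\]
The minimum is at most $144c_1^2K$ if $K\le L$, and at most $12c_1K$ otherwise. For a small absolute constant $c_1$, this contradicts \eqref{eq:need}.

\paragraph{Conclusion.}
In the discrete case, take $L=\lfloor d/2\rfloor$, and let $\varphi_l$ equal $\sqrt{d/2}$ and $-\sqrt{d/2}$ on the two elements of the $l$-th pair of classes. Then $|p-p^0|^2=r^2/d$, and \eqref{eq:r} gives the claim.

In the continuous case, let $L_*=\psi^{-1/s}$, which is at least $1$ because $N\alpha^2\ge K$. Let $L$ be the power of two in $(L_*/2,L_*]$. The definition of $\psi$ gives
\begin{equation}\label{eq:balance}
\frac{L(\sqrt{LK}+K)}{N\alpha^2}\asymp\psi^2=L_*^{-2s}.
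\end{equation}
Take for $\varphi_l$ the Haar wavelets of level $\log_2L$, and $r=c(s,R)\psi$. Since $L^{-2s}\log(eL)\le C(s)$, a small $c(s,R)$ ensures both \eqref{eq:r} and the Besov constraint $r\le RL^{-s}$. \qed

\subsection{Upper bound: proof of Proposition~\ref{prop:key}}

We only use that the $V_i$ are i.i.d.\ with a density at most $2$ with respect to $\Ga$. This property passes to any finite set of coordinates, and a divergence on $\R^\infty$ is the supremum of the divergences of the finite-dimensional marginals. We may thus assume that $D<\infty$. Let $\nu=\E V_i$ and $\bar V_i=V_i-\nu$. Bessel's inequality gives $|\nu|\le1$.

\subsubsection{A central limit estimate free of the dimension}

Hermite expansions are a classical tool for the central limit theorem in $\chi^2$-divergence; see \cite{BCG}.

\begin{lemma}\label{lem:clt}
Let $\omega_1,\dots,\omega_N\in\R^2$ satisfy $\sum_i|\omega_i|^2\le1/80$. Let $U=\sum_i\omega_i\otimes\bar V_i+\Xi\in\R^{2D}$, where $\Xi$ is an independent centered Gaussian vector with covariance $(I_2-\sum_i\omega_i\omega_i^\top)\otimes I_D$. Then $U$ has a density with respect to $\Ga\otimes\Ga$ whose squared $\mathbb L_2$-norm is at most $2$.
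\end{lemma}

\begin{proof}
For $f\in\mathbb L_2(\Ga)$, the Hermite expansion reads
\[
\int f(x)\,e^{\langle u,x\rangle-|u|^2/2}\,\Ga(dx)=\sum_{j\ge0}\langle a_j,u^{\otimes j}\rangle,
\qquad \|f\|_2^2=\sum_{j\ge0}j!\,|a_j|^2 ,
\]
where the $a_j$ are symmetric tensors and $|\cdot|$ is the Hilbert--Schmidt norm. Conversely, every sequence for which the last sum is finite arises in this way.

The density of $\bar V_i$ is at most $2e^{-\langle\nu,x\rangle-|\nu|^2/2}$, so its squared norm is at most $4e<16$. The function $F(u)=\E e^{\langle u,\bar V_i\rangle-|u|^2/2}$ therefore has coefficients $a_0=1$, $a_1=0$ and $|a_j|\le4/\sqrt{j!}$. For $z\ge0$, the Cauchy--Schwarz inequality gives
\[
H(z):=1+4\sum_{j\ge2}\frac{z^j}{\sqrt{j!}}\le1+4\sqrt2\,z^2e^{z^2}\le e^{7z^2}.
\]
By the choice of $\Xi$, for $u=(u_1,u_2)$,
\[
\E e^{\langle u,U\rangle-|u|^2/2}=\prod_iF(\omega_{i,1}u_1+\omega_{i,2}u_2)=\sum_{k\ge0}\langle b_k,u^{\otimes k}\rangle ,
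\]
with symmetric tensors $b_k$. The map $u\mapsto\omega_{i,1}u_1+\omega_{i,2}u_2$ has operator norm $|\omega_i|$. Hilbert--Schmidt norms multiply under tensor products and do not increase under symmetrization. Hence $|b_k|$ is at most the coefficient of $z^k$ in $\prod_iH(|\omega_i|z)$, which is at most $z^{-k}e^{7z^2/80}$ for every $z>0$.

For $k\ge1$, the choice $z^2=40k/7$ gives $k!\,|b_k|^2\le(7e/40)^k\le2^{-k}$. Thus $\sum_kk!\,|b_k|^2\le2$. The function of $\mathbb L_2(\Ga\otimes\Ga)$ with coefficients $b_k$ is the density of $U$, by uniqueness of Laplace transforms.
\end{proof}

\subsubsection{Separating the honest sum from the attack}

Let $w^0=\un/\sqrt N$, $\eta=2m/N$, $a=1-\eta$ and $b=\sqrt{1-a^2}$. Then $\eta\le b^2\le2\eta$, and every $w\in\W_m$ satisfies $a\le\langle w,w^0\rangle\le1$. Let $\tau^2=1/160$, and define $c_w\in[0,1]$ by
\[
\tau^2\langle w,w^0\rangle+(1-\tau^2)c_w=a .
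\]
Let $\xi',\xi''$ be independent standard Gaussian vectors, independent of $(W,V_1,\dots,V_N)$. Put
\[
G=\tau\sum_iw^0_i\bar V_i+\sqrt{1-\tau^2}\,\xi',
\qquad
G_w=\tau\sum_iw_i\bar V_i+\sqrt{1-\tau^2}\Big(c_w\xi'+\sqrt{1-c_w^2}\,\xi''\Big),
\]
and $\zeta_w=(G_w-aG)/b$.

As linear combinations of $(\bar V_1,\dots,\bar V_N,\xi',\xi'')$, the vectors $G$ and $\zeta_w$ have orthonormal coefficient vectors. The squares of their coefficients on the $\bar V_i$ add up to
\[
\tau^2\big(1+|w-aw^0|^2/b^2\big)\le2\tau^2=1/80,
\]
because $|w-aw^0|^2=1-2a\langle w,w^0\rangle+a^2\le b^2$. By Lemma~\ref{lem:clt}, the pair $(G,\zeta_w)$ has a density $f_w$ with $\|f_w\|_2^2\le2$. In particular,
\begin{equation}\label{eq:KLG}
\KL(G)\le\log2 .
\end{equation}

Let $p_w=\Pr(W=w)$. Given $W=w$, the pair $(G,\zeta_w)$ has a density at most $f_w/p_w$, so its divergence is at most $\log(2/p_w^2)$. To account for the change in the mean, define
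\[
\zeta=\zeta_W-\frac{\tau\sqrt N\,(1-\langle W,w^0\rangle)}b\,\nu .
\]
Given $W$, this is a translation by a vector of squared norm at most $N\eta^2/b^2\le N\eta$. We apply (F3) conditionally on $W$ and then use convexity:
\begin{equation}\label{eq:KLjoint}
\KL\big((G,\zeta)\big)\le2\log2+4\log|\W_m|+N\eta\le C\,m\log\frac{eN}m .
\end{equation}
The last step uses $|\W_m|\le\sum_{j\le2m}\binom Nj\le(eN/m)^{2m}$.

\subsubsection{Contraction and conclusion}

Let $\lambda=t/\tau$. The assumption on $N$ gives $\lambda^2\le1/2$. With two further independent standard Gaussian vectors $\xi_1,\xi_2$, put
\[
\widetilde G=\sqrt2\lambda a\,G+\sqrt{1-2\lambda^2a^2}\,\xi_1,
\qquad
\widetilde\zeta=\sqrt2\lambda b\,\zeta+\sqrt{1-2\lambda^2b^2}\,\xi_2 .
\]
Expanding the definitions shows that $(\widetilde G+\widetilde\zeta)/\sqrt2$ is the sum of $t\sum_iW_iV_i-t\sqrt N\nu$ and a noise term. Given $(W,V_1,\dots,V_N)$, this term is centered Gaussian with covariance $(\lambda^2(1-\tau^2)+1-\lambda^2)I=(1-t^2)I$. Hence $(\widetilde G+\widetilde\zeta)/\sqrt2$ has the law of $Y_W-P\Phi$.

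By data processing and the chain rule, the divergence to be bounded is at most $\KL(\widetilde G)+\E\KL(\widetilde\zeta\mid\widetilde G)$. Since $\widetilde G$ and $\widetilde\zeta$ are independent given $G$, convexity bounds the second term by $\E\KL(\widetilde\zeta\mid G)$. We apply (F2) to the first term, and to the second conditionally on $G$. With \eqref{eq:KLG} and \eqref{eq:KLjoint}, this gives the bound
\[
2\lambda^2\KL(G)+2\lambda^2b^2\,\E\KL(\zeta\mid G)\le Ct^2\Big(1+\eta\,m\log\frac{eN}m\Big).
\]
We conclude with $t^2\le8\En/N$ and $\eta=2m/N$. \qed

\subsection{Upper bound: proof of Theorem~\ref{th:compiler}}

We include the seed of the original mechanism, if any, in the new seed and in the output, and we argue conditionally on it. Let $Q_1,\dots,Q_n$ be the channels, and let $\beta_j(z)=\int q_j(z\mid x)P(dx)-1$. Then $\beta_j$ takes values in $J=[e^{-1}-1,e-1]$, and $\mu_j\beta_j=0$. We must generate independent reports with densities $1+\beta_j$.

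\paragraph{Bounded unbiased estimators.}
For $u\in[0,1]$, let $F_u(b)=b/(1+ub)$. Multiply $F_u$ by a fixed smooth function that equals $1$ on $J$ and is supported in $(-0.9,2)$. The products have uniformly bounded derivatives of orders up to four. Their Fourier series on $[-\pi,\pi]$ give
\[
F_u(b)=\sum_{l\ge0}\varpi_l\,A_{u,l}\cos(lb+\vartheta_{u,l})\qquad(b\in J),
\]
where $\varpi_l\propto(1+l)^{-4}$ is a probability distribution and $|A_{u,l}|\le C_1$.

We sample one term of this series, in the spirit of \cite{RG}. If $l\sim\varpi$ and, given $l$, $Y\sim\mathcal N(lb,1)$, then
\[
\widehat F=e^{1/2}A_{u,l}\cos(Y+\vartheta_{u,l})
\]
has mean $F_u(b)$. Moreover, $\E\, l^2<\infty$. Fix an integer $S\ge2e^{1/2}C_1$, so that $|\widehat F|\le S/2$.

\paragraph{Exact simulation from a Gaussian vector.}
For each $j\le n$, draw $2^S$ independent candidates from $\mu_j$. For each candidate $z$ and each stage $h\in\{0,\dots,S-1\}$, draw an independent $l\sim\varpi$, and give $\Phi(x)$ the coordinate $l\,(q_j(z\mid x)-1)$. Let $\Omega$ collect all these draws. By \eqref{eq:dens}, we may take $\En=1+4\sum l^2$, where the sum runs over the $D=nS2^S$ coordinates. Thus $\E\,\En\le C_2n$.

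Suppose that, given $\Omega$, we observe $Y\sim\mathcal N(P\Phi,I)$. For each $j$, arrange the candidates in a knockout tournament with $S$ stages. At stage $h$, set $u=h/S$, and compute $\widehat F$ for each remaining candidate from its coordinate of stage $h$. In a match between $z$ and $z'$, with estimates $\widehat F$ and $\widehat F'$, let $z$ win with probability
\[
\frac12\Big(1+\frac{\widehat F-\widehat F'}S\Big)\in[0,1].
\]

We claim that, averaging over $\Omega$, the candidates entering stage $h$ are independent with density $1+u\beta_j$ with respect to $\mu_j$. They are independent because they come from disjoint parts of the tournament. The density is correct for $h=0$. Suppose that it is correct at stage $h$. The variables used at this stage are fresh, and
\[
\int F_u(\beta_j)\,(1+u\beta_j)\,d\mu_j=\mu_j\beta_j=0 .
\]
The winner of a match therefore has density
\[
(1+u\beta_j)\Big(1+\frac{F_u(\beta_j)}S\Big)=1+\frac{h+1}S\,\beta_j .
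\]
This proves the claim. The $n$ tournaments are independent, so their winners have exactly the law $\Po_P$.

\paragraph{The mechanism and the decoder.}
Let $\mathcal G=\{\En\le N/2560\}$. By Markov's inequality, $\Pr(\mathcal G^c)\le2560\,C_2n/N$, which is at most $1/2$ when $N\ge Cn$. The new seed consists of $\Omega$, drawn conditionally on $\mathcal G$, and of $\Gamma_1,\dots,\Gamma_N$. The users send the signs \eqref{eq:channel}. From the received signs $y_i'$, the decoder forms
\[
\frac t{\sqrt N}\sum_iy_i'\Gamma_i+\sqrt{1-t^2}\,\xi
\]
and runs the tournaments on this vector. An attack flips at most $m$ signs, so the vector equals $Y_W$ for a random $W\in\W_m$.

Let $\Po^\circ_P$ be the law of the winners when $\Omega$ is conditioned on $\mathcal G$ and $Y$ is exactly Gaussian. Then $\Po^\circ_P\le\Po_P/\Pr(\mathcal G)$ as measures. We apply Proposition~\ref{prop:key} conditionally on $\Omega$, and then data processing:
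\[
\KL(\widetilde\Po_P,\Po_P)\le\KL(\widetilde\Po_P,\Po_P^\circ)+\log\frac1{\Pr(\mathcal G)}
\le C\,\frac{\E[\En\mid\mathcal G]}N\Big(1+\frac{m^2}N\log\frac{eN}m\Big)+C\,\frac nN .
\]
Since $\E[\En\mid\mathcal G]\le2C_2n$, the theorem follows. \qed

\subsection{Upper bound: proof of Lemma~\ref{lem:gauss} and Theorem~\ref{th:upgen}}

\paragraph{Proof of Lemma~\ref{lem:gauss}.}
Let $\phi$ be the honest test, and let $Y^{(j)}$ be the block of $Y$ corresponding to $\mathbb L_2^0(\mu_j)$. If $\varphi$ is a finite linear combination of the constant function and of basis functions of $\mathbb L_2^0(\mu_j)$, put
\[
\Lambda_j(\varphi)=\mu_j\varphi+\tfrac12\langle Y^{(j)},\varphi-\mu_j\varphi\rangle .
\]
This variable has mean $(Q_jP)\varphi$ and variance $\frac14\Var_{\mu_j}\varphi$. Since $Q_jP\ge e^{-1}\mu_j$, the variance is at most $\Var_{Q_jP}\varphi$. Hence $\E\Lambda_j(\varphi)^2\le(Q_jP)\varphi^2$.

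Define $\Lambda(\varphi_1\otimes\dots\otimes\varphi_n)=\prod_j\Lambda_j(\varphi_j)$, and extend by linearity. The blocks $Y^{(j)}$ are independent, and a tensor product of contractions between Hilbert spaces is a contraction. Therefore, for every $P$,
\begin{equation}\label{eq:contr}
\E\Lambda(\varphi)^2\le\int\varphi^2\,d\Big(\bigotimes_jQ_jP\Big)\le e^n\int\varphi^2\,d\Big(\bigotimes_j\mu_j\Big).
\end{equation}
Choose finite tensors $\phi_l$ within $2^{-l}$ of $\phi$ in $\mathbb L_2(\bigotimes_j\mu_j)$. By \eqref{eq:contr}, $\Lambda(\phi_l)$ converges almost surely and in $\mathbb L_2$ under every $P$. The limit $\Lambda(\phi)$ is a measurable function of $Y$ that does not depend on $P$.

Since $\Lambda(1)=1$ and $0\le\phi\le1$, we obtain $\E\Lambda(\phi)^2\le e^{-k}$ under $\Hy_0$ and $\E(1-\Lambda(\phi))^2\le e^{-k}$ under $\Hy_1$. Take $\Delta=\un\{\Lambda(\phi)\ge1/2\}$ and apply Markov's inequality. \qed

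\paragraph{Proof of Theorem~\ref{th:upgen}.}
Assume that $n=n(k)$ is finite. Any two honest laws have a likelihood ratio at most $e^n$, so $1-e^{-k}\le e^{n-k}$. This gives $k\le2n$, that is, $r\ge1/2$. A majority vote shows that $n(20)\le Cn(k)$ for $1\le k\le20$. We may therefore assume that $k\ge20$.

Let $N\ge C_3(n+m\sqrt{r\log(e+r)})$. Use the mechanism of Section~\ref{sec:channel} without a seed, with the map \eqref{eq:Phi}. The function $x\mapsto x^2\log(e/x)$ is increasing on $(0,1]$. Hence, for a large absolute constant $C_3$, Proposition~\ref{prop:key} applies and its bound satisfies
\[
C\,\frac nN+C\,k\,r\,\frac{m^2}{N^2}\log\frac{eN}m\le1+\frac k{100}.
\]

Let $V$ be the honest reports, and let $A_0$ be a set of size $m$ containing the replaced ones. Note that $\pi_B(V')=\pi_B(V)$ whenever $B\supset A_0$.

Suppose that $P\in\Hy_0$ and that \eqref{eq:minmax} holds. Taking $A=A_0$ shows that $\max_B\pi_B(V)\ge1/2$. Let $W\in\W_m$ be the deletion vector of a set $B$ maximizing $\pi_B(V)$. By Markov's inequality, (F4) and Lemma~\ref{lem:gauss},
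\[
\Pr\Big(\max_B\pi_B(V)\ge\frac12\Big)\le2\Pr\big(\Delta(Y_W)=1\big)\le2\,\frac{1+k/100+\log2}{k-\log4}\le\frac13 .
\]

Suppose now that $P\in\Hy_1$ and that \eqref{eq:minmax} fails, with minimizer $A$. Any $B$ of size $2m$ containing $A\cup A_0$ satisfies $\pi_B(V)<1/2$. The same computation, with a set minimizing $\pi_B(V)$ and with $1-\Delta$, bounds the probability of this event by $1/3$.

Finally, choose $k$ within a factor $2$ of the infimum defining $M(m)$. Then $r\le4M(m)^2/m^2$, and the upper bound in \eqref{eq:equiv} follows. \qed

\subsection{Goodness of fit: proof of Lemma~\ref{lem:query} and Theorem~\ref{th:upseed}}

\paragraph{Proof of Lemma~\ref{lem:query}.}
Fix an absolute constant $C_4$ such that $\E(|\xi|-C_4)_+^2\le32^{-2}$ for a standard Gaussian variable $\xi$. We define maps $v_j$ into unit balls of separable Hilbert spaces, starting from $v_0=v$.

Given $v_j$, let $G_j(x)=\langle\Gamma^{(j)},v_j(x)\rangle$, where the $\Gamma^{(j)}$ are independent standard Gaussian sequences and $v_j$ is written in an orthonormal basis. Let $g_j(x)$ be the projection of $G_j(x)$ on $[-C_4,C_4]$. Define $v_{j+1}(x)=32\,(G_j(x)-g_j(x))$, regarded as an element of the $\mathbb L_2$-space of the law of $\Gamma^{(j)}$. This is a deterministic map, and its values have norm at most $1$. Set
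\[
g=\frac1{2C_4}\sum_{j\ge0}2^{-j}g_j ,
\]
so that $|g|\le1$.

Let $\theta=P-P_0$ and $\delta_j=|\theta v_j|\le2$. We may assume that $\delta_0>0$. There is then a first $j$ with $\delta_{j+1}<2\delta_j$, and it satisfies $\delta_j\ge2^j\delta_0$. The variable $\theta G_j$ has law $\mathcal N(0,\delta_j^2)$, so $|\theta G_j|\ge\delta_j/2$ with probability at least $0.6$. The variable $\theta G_j-\theta g_j$ has $\mathbb L_2$-norm $\delta_{j+1}/32\le\delta_j/16$, so it exceeds $\delta_j/4$ in absolute value with probability at most $1/16$. Hence
\[
\Pr\big(2^{-j}|\theta g_j|\ge\delta_0/4\big)\ge1/2 .
\]
The sum of the other terms of $\theta g$ is symmetric and independent of $\theta g_j$. Therefore $|\theta g|\ge\delta_0/(8C_4)$ with probability at least $1/4$. \qed

\paragraph{Proof of Theorem~\ref{th:upseed}.}
Take a seeded mechanism for $n_0$ honest users that allows testing with errors at most $1/3$, and let $g^\circ$ be its random function \eqref{eq:g}. For $P\in\Hy_1$, Pinsker's inequality, the chain rule and $\KL\le\chi^2$ give
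\[
\frac29\le\KL(\Po_P,\Po_{P_0})\le n_0\,\E(Pg^\circ-P_0g^\circ)^2 .
\]
Regard $v(x)=g^\circ(x)/(2\alpha)$ as an element of the $\mathbb L_2$-space of the randomness of $g^\circ$. Then $|v(x)|\le1$ and $|Pv-P_0v|\ge1/(5\alpha\sqrt{n_0})$.

Draw eight independent copies of the function $g$ of Lemma~\ref{lem:query}. Assign each to $\lfloor N/8\rfloor$ users, who report signs with conditional mean $\kappa g(X_i)$. Under an alternative, with probability at least $1-(3/4)^8>0.89$, some copy satisfies $\kappa|Pg-P_0g|\ge\delta:=c/\sqrt{n_0}$.

We reject if the average of some group differs from $\kappa P_0g$ by more than $\delta/2$. If $N\ge Cm\sqrt{n_0}$, the attack moves each average by at most $\delta/4$. If $N\ge Cn_0$, Chebyshev's inequality shows that all honest averages are within $\delta/5$ of their means with probability at least $0.9$. Both errors are thus at most $1/3$. \qed

\subsection{Goodness of fit: proof of Theorem~\ref{th:uprate}}

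\paragraph{Existence of the matrix.}
For a uniform sign vector $\sigma$, the Paley--Zygmund inequality gives $\Pr(|\langle\sigma,\theta\rangle|\ge|\theta|/2)\ge3/16$. These events are unions of two half-spaces, so they form a class of VC dimension at most $Cd$. For $T$ independent rows, the expected uniform deviation of the empirical frequencies is at most $C\sqrt{d/T}$ \cite[Section~8.3]{Ver}. This proves \eqref{eq:kashin} when $T$ is a large absolute multiple of $d$.

\paragraph{Discrete case.}
Let $\Sigma_j$ be a sum of $j$ independent signs with mean $b$, and let $h(b)=\E|\Sigma_\ell|$. The function $h$ is even, and $h(0)=h_0$. Since $\ell$ is even, differentiation gives $h'(b)=\ell\,\E\sign\Sigma_{\ell-1}$ and
\[
h''(b)=\ell(\ell-1)\Pr(\Sigma_{\ell-2}=0)=\ell(\ell-1)\binom{\ell-2}{\ell/2-1}\Big(\frac{1-b^2}4\Big)^{\ell/2-1}.
\]
Thus $h$ is convex, and $h''(b)\ge c\,\ell^{3/2}$ for $|b|\le\ell^{-1/2}$. It follows that
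\[
h(b)-h_0\ge c\,\big(\ell^{3/2}b^2\wedge\ell|b|\big).
\]

The signs of group $j$ have mean $b_j=\kappa(A(p-p^0))_j/2$. Put $x=N\alpha^2|p-p^0|^2$. By \eqref{eq:kashin} and $\ell\ge N/(2T)$, the honest statistic satisfies
\[
\E\sum_j|S_j|-Th_0\ge c\sqrt N\Big(\frac x{\sqrt d}\wedge\sqrt x\Big),
\]
and the left-hand side vanishes for $p=p^0$. The variance of the statistic is at most $N$, and an attack changes it by at most $2m$. By Chebyshev's inequality, the test \eqref{eq:abs} has level at most $1/4$ under attack. Its second kind error is at most $1/4$ when the left-hand side is at least $4\sqrt N+4m$. Since $\sqrt N+m\le\sqrt{2NK}$, this holds for $x\ge C(\sqrt{dK}+K)$.

\paragraph{Continuous case.}
Take $L$ as in \eqref{eq:balance}, and let $p$ and $p^0$ be the probabilities of the $L$ regular bins under $f$ and $f_0$. The Besov constraint gives
\[
\|f-f_0\|_2^2\le L\,|p-p^0|^2+C(s)R^2L^{-2s}.
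\]
If $L\ge2$ and $N\ge CL$, the discrete case and \eqref{eq:balance} give the result. Otherwise $L$ is bounded by an absolute constant, because $L\le N^{2/3}$, and so $\psi\ge c(s)$. All densities in the Besov ball satisfy $\|f-f_0\|_2\le C(s)R$. The alternative at distance $C(s,R)\psi$ is then empty. \qed

\end{document}
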